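# Adversarial Noises Can Lose Linear Separability at $d^2/\log d$ Samples for Nearly Random Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang, Yu, Lu and He showed that the one-step adversarial noises of a random two-layer ReLU network are linearly separable for a number of inputs exponential in the dimension $d$. They argued that this survives training in the neural tangent kernel (NTK) regime. We show that gradient descent reduces the guarantee to order $d^2/\log d$ samples, however wide the network is. For uniform spherical inputs and any labels that are not too imbalanced, the noises remain separable up to $0.26\,d^2/\log d$ samples. For XOR labels or random labels this order cannot be improved, under either the logistic or the squared loss. For the squared loss we find the exact threshold, about $3.135\,d^2/\log d$. We also prove for this loss that the proposed separator is no better than chance beyond $d^{3/2}$ samples, and that every linear classifier is no better than chance beyond $d^2$ samples.

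## 1 Introduction

A single gradient step on the input often suffices to fool a neural network (Goodfellow et al., 2015). Zhang et al. (2022) examined these perturbations as a dataset, giving each one the label of the input it attacks. For a random two-layer network $a^\top\sigma(Wx)$ of width at least $d$, they proved that the vector $-W^\top a$ separates the perturbations of up to $e^{cd}$ inputs. Their second theorem asserts that the same vector works after training in the NTK regime. Their experiments further suggest that the noises stay easy to classify when exact separability is lost. We ask:

> *For how many samples does linear separability survive training, if the network stays nearly random?*

The answer is of order $d^2/\log d$. Separability can fail beyond this point even though the weights move by $o(1)$ and no neuron changes its activation on any training input.

Here is the intuition. Since $\sigma(t)=t/2+|t|/2$, the network is a linear function $\langle\beta,x\rangle$ plus an even function. Its input gradients form a cloud centered at $\beta$, with fluctuations of constant size in each direction. At initialization $|\beta|\approx\sqrt d/2$, so the cloud is far from the origin. Training replaces $\beta$ by a regression coefficient. If the labels have no linear component, this coefficient is pure estimation error, of norm about $d/\sqrt n$. A Gaussian cloud of $n$ points stops fitting in a half-space when its signal-to-noise ratio falls to $\sqrt{2\log(n/d)}$, which happens at $n\asymp d^2/\log d$. The main difficulty is that the gradients are dependent, both through the shared weights and through training.

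We prove three results, all for gradient descent on both layers at polynomial width.

- For XOR labels or random labels, separability fails beyond order $d^2/\log d$ samples (Theorem 3.1).
- For arbitrary balanced labels, it holds up to an explicit constant times $d^2/\log d$ (Theorem 3.6).
- For the squared loss, the transition is sharp and we compute its location (Theorem 3.7). This also shows that the constant in Theorem 3.6 is optimal.

### 1.1 Related work

The closest work is Zhang et al. (2022), whose network, initialization and notion of separability we keep. Remark 1 compares our results with their NTK theorem. We know of no earlier impossibility theorem or sample threshold for this problem.

Bubeck et al. (2021), Bartlett et al. (2021) and Montanari and Wu (2022) prove that one gradient step attacks a random network. Wang et al. (2022), Dohmatob and Bietti (2022) and Hou (2026) study robustness under lazy training. Kumano et al. (2024) show that wide networks can learn from adversarial perturbations. These works do not determine when all the noises lie in one half-space.

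Several known ideas enter our proofs. The reduction to a kernel model is the usual lazy-training argument (Chizat et al., 2019). The nonlinear part of a high-dimensional kernel acts as a ridge penalty (El Karoui, 2010; Ghorbani et al., 2021). Training the readout is related to sampling a Gaussian posterior (Lee et al., 2019). Separability thresholds for independent points go back to Cover (1965). Candès and Sur (2020) and Deng et al. (2022) treat Gaussian models with a signal, the latter using Gordon's inequality as we do.

## 2 Problem Setup and Notations

Let $x_1,\dots,x_n$ be independent and uniform on the unit sphere of $\mathbb R^d$. The network receives inputs of norm $\sqrt d$, so we write
$$f(x)=a^\top\sigma(\sqrt d\,Wx),\qquad W\in\mathbb R^{m\times d},$$
where $\sigma$ is the ReLU. The initial weights $W_0$ and $a_0$ have independent $\mathcal N(0,1/d)$ and $\mathcal N(0,1/m)$ entries and are independent of the data. We let $d\to\infty$ with $d\le n\le d^k$, for a fixed integer $k$.

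**Labels.** Labels $y_i\in\{\pm1\}$ are *balanced* if each class has at least $n/10$ points with probability tending to one. They may depend on the inputs in any way. They are *even* if the pairs $(x_i,y_i)$ are i.i.d., $\mathbb Ey_i=0$, and $(-x_i,y_i)$ has the law of $(x_i,y_i)$. Uniformly random labels are even. So is the XOR label, the sign of the product of the first two coordinates.

**Training.** We run gradient descent on $\frac1n\sum_i\ell(y_if(x_i))$ over both layers, with learning rate $\eta$, for $\lceil T/\tau\rceil$ steps, where $\tau=\eta m/n$. There are two cases.

- *Logistic training:* $\ell(t)=\log(1+e^{-t})$, and $T>0$ is any constant.
- *Least-squares training:* $\ell(t)=(t-\lambda)^2/2$ for a constant $\lambda>0$, and $T=d$. This fits the targets $\lambda y_i$ up to vanishing error.

We assume $m\ge d^{C_0}$ and $\tau\le d^{-C_0}$, where $C_0=C_0(k)$ is sufficiently large.

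**Noises.** The one-step adversarial noise of the trained network is, up to a common scale,
$$r_i=-\frac{y_i\nabla f(x_i)}{1+e^{y_if(x_i)}}.$$

**Definition 1.** Let $\operatorname{acc}(v)$ be the fraction of indices with $\langle v,y_ir_i\rangle>0$. The noises are *linearly separable* if $\operatorname{acc}(v)=1$ for some $v$.

If $\hat G$ is the matrix with rows $\nabla f(x_i)$, then $\operatorname{acc}(-v)$ is the fraction of positive coordinates of $\hat Gv$.

**Notations.** We use $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\|v\|_M^2=v^\top Mv$. The matrix $X$ has rows $x_i$. Put
$$Q=(q_{ij})=XX^\top,\quad Q_2=Q^{\circ2}-\tfrac1d\mathbf 1\mathbf 1^\top,\quad P=I-\tfrac1n\mathbf 1\mathbf 1^\top,\quad \Pi_i=I-x_ix_i^\top .$$
Here $\circ$ is the entrywise product, and functions of $Q$ act entrywise. Note that $Q_2$ is the Gram matrix of the matrices $x_ix_i^\top-I/d$.

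For random quantities, $O(\cdot)$ and $o(\cdot)$ are meant in probability, and "w.h.p." means with probability tending to one. Positive constants $c,C$ may change from line to line. The standard normal distribution function is $\Phi$. Two numbers appear throughout:
$$\gamma=\frac14-\frac1{2\pi}\approx0.0908,\qquad \theta=\pi\left(\sqrt{\frac{\pi+6}{\pi-2}}-1\right)\approx5.748 .$$

## 3 Provable Limits of Linear Separability

We first show that separability fails above order $d^2/\log d$. We then prove the matching positive result and locate the transition.

### 3.1 Failure of Linear Separability in NTK Regime

**Theorem 3.1.** *Let the labels be even.*

1. *Suppose $n\log d/d^2\to\infty$. After least-squares training, w.h.p. the noises are not linearly separable. The same holds after logistic training if also $n=O(d^2)$.*
2. *If $n/d^2\to\infty$, then after least-squares training $\sup_v\operatorname{acc}(v)\le\frac12+o(1)$.*
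3. *If $n/d^{3/2}\to\infty$, then after least-squares training $\operatorname{acc}(-W_0^\top a_0)\le\frac12+o(1)$.*

We begin by replacing $\hat G$ with a Gaussian model. For standard Gaussian $w$ and unit vectors with inner product $q$, the ReLU kernel (Cho and Saul, 2009) is
$$\kappa(q)=\mathbb E\,\sigma(w^\top x)\sigma(w^\top x')=\frac{\sqrt{1-q^2}+q(\pi-\arccos q)}{2\pi}=\frac q4+\frac{1+q^2/2}{2\pi}+\rho(q).\tag{1}$$
Here $\rho(q)=\sum_{p\ge4\text{ even}}\rho_pq^p$ with every $\rho_p>0$. Also $\rho'(1)=\gamma$ and $\rho(1)=\gamma-\frac1{4\pi}$.

For a kernel $\varphi$, let $\Sigma_\varphi$ be the operator on $n\times d$ matrices whose $(i,j)$ block is
$$\varphi'(q)I+\varphi''(q)(x_j-qx_i)(x_i-qx_j)^\top+(\varphi(q)-q\varphi'(q))x_ix_j^\top,\qquad q=q_{ij},\tag{2}$$
with the middle term omitted for $i=j$. This is the mixed derivative of the homogeneous extension of the kernel. It is therefore the covariance of the gradients of the corresponding random function.

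The three terms of (1) give the following Gaussian matrix with covariance $\Sigma_\kappa$:
$$G_0=\mathbf 1\beta_0^\top+XH_0+\operatorname{diag}\big(b_0-\tfrac12x_i^\top H_0x_i\big)X+N.$$
Given the data, the four ingredients are independent. We have $\beta_0\sim\mathcal N(0,I/4)$, $b_0\sim\mathcal N(0,\frac1{2\pi})$ and $N\sim\mathcal N(0,\Sigma_\rho)$. The matrix $H_0$ is from the Gaussian orthogonal ensemble, with off-diagonal variance $\frac1{2\pi}$.

By homogeneity, the initial outputs are $z_{0,i}=\langle x_i,G_{0,i}\rangle$. Thus $z_0=X\beta_0+z_e$, where $z_e\sim\mathcal N(0,K_e)$ and
$$K:=\kappa(Q)=\tfrac14XX^\top+K_e,\qquad K_e=c_d\mathbf 1\mathbf 1^\top+K_\circ,\qquad K_\circ=\tfrac1{4\pi}Q_2+\rho(Q),$$
with $c_d=\frac1{2\pi}+\frac1{4\pi d}$. Training is modeled by the flow
$$\dot\alpha=u(z),\qquad z=z_0+K\alpha,\qquad u_i(z)=-y_i\ell'(y_iz_i),\qquad\alpha(0)=0.\tag{3}$$
Unless a time is indicated, $\alpha$ means $\alpha(T)$ for logistic training and $\alpha(\infty)=K^{-1}(\lambda y-z_0)$ for least-squares training. The trained gradient matrix of the model is
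$$G=G_0+\Sigma_\kappa[\operatorname{diag}(\alpha)X]=G_0+\tfrac14\mathbf 1\alpha^\top X+XH(\alpha)+R(\alpha),$$
where, by (2),
$$H(\alpha)=\tfrac1{2\pi}\Big(X^\top\operatorname{diag}(\alpha)X+(1-\tfrac1{2d})(\mathbf 1^\top\alpha)I\Big),$$
$$R(\alpha)=\rho'(Q)\operatorname{diag}(\alpha)X+\operatorname{diag}(L\alpha)X,\qquad L=\rho(Q)-Q\circ\rho'(Q)-\tfrac1{4\pi}Q_2 .$$
The trained linear coefficient is $\beta=\beta_0+\frac14X^\top\alpha$. The next four lemmas are proved in Appendix A.

**Lemma 3.2.** *The network and the model can be coupled so that w.h.p.*
$$\|\hat G-G\|_F\le1/d,\qquad \big|\tfrac{\sqrt d}2W_0^\top a_0-\beta_0\big|\le1/d,$$
*and no activation pattern of a training input changes. Moreover $\|W-W_0\|_F+|a-a_0|=o(1)$ and $m|a-a_0|^2=\|\alpha\|_K^2+o(1)$.*

**Lemma 3.3.** *Put $\nu=\sqrt n/d+n/d^2$. The following hold w.h.p.*

1. *$\max_{i\ne j}|q_{ij}|\le C\sqrt{\log d/d}$, $\ |X^\top\mathbf 1|\le2\sqrt n$, and $\|X^\top X-\frac ndI\|\le C\sqrt{n/d}$.*
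2. *Every submatrix of $j$ rows of $X$ has squared norm at most $C(1+j\log(en/j)/d)$. Also $\|Xv\|_4^2\le C\sqrt{1+\nu}$ for all unit $v$.*
3. *Each of $Q_2-I$, $\ K_\circ-\gamma I$, $\ \rho'(Q)-\gamma I$ and $L+\frac1{2\pi}I$ has norm at most $C\nu$.*
4. *$\|\Sigma_\rho-\bigoplus_i(\gamma\Pi_i+\rho(1)x_ix_i^\top)\|\le C\nu$. Also $\Sigma_\rho\succeq cI$ and $K_\circ\succeq cI$.*

We work on this event. Choose a deterministic $s\ge c$ with $\Sigma_\rho\succeq s^2\bigoplus_i\Pi_i$. When $n=o(d^2)$, take $s^2=\gamma-C\nu$. We can then write
$$N_i=N_i'+s\Pi_iZ_i,$$
where the $Z_i$ are standard Gaussian vectors independent of the data and of $(\beta_0,b_0,H_0,N')$. Since $\Pi_ix_i=0$, the outputs $z_0$ do not depend on $Z$, and neither does training. With $E_i=\Pi_iN_i'$ we obtain
$$G=\mathbf 1\beta^\top+X(H_0+H(\alpha))+R(\alpha)+E+sZ+\operatorname{diag}(\zeta)X.\tag{4}$$
Given $X$, each $\zeta_i$ is centered Gaussian with bounded variance, so $\|\zeta\|_\infty=O(\sqrt{\log d})$.

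*Proof of Theorem 3.1.* Let $\tilde\alpha,\tilde z,\tilde u$ describe the *even flow*, which is (3) with $(z_e,K_e)$ in place of $(z_0,K)$. Put $\delta=\alpha-\tilde\alpha$.

Since the labels are even, we can realize $X=D\bar X$, where $D=\operatorname{diag}(\omega)$ has i.i.d. uniform signs. By (2), we can also realize $N'=D\bar N'$, with $\omega$ independent of
$$\mathcal F_e=\sigma(\bar X,y,\beta_0,b_0,H_0,\bar N').$$
The whole even flow is $\mathcal F_e$-measurable. For a fixed argument, $H(\cdot)$ does not depend on the signs, and $R(\cdot)$ is only multiplied on the left by $D$. Every $\mathcal F_e$-measurable $w\in\mathbb R^n$ satisfies
$$\mathbb E\big[|X^\top w|^2\mid\mathcal F_e\big]=|w|^2.\tag{5}$$

The first of the following lemmas says that training nearly removes the linear part. The second says that a classifier has nothing else to exploit.

**Lemma 3.4.** *Let the labels be even and $n\ge d^{3/2}$. For logistic training assume also $n=O(d^2)$. Then $|\beta|=O(d/\sqrt n)$ and $\|\delta\|_{K_e}^2=O(d)$. For least-squares training,*
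$$\beta=S(4\beta_0+X^\top\tilde\alpha),\qquad\delta=-K_e^{-1}X\beta,\qquad S:=(4I+X^\top K_e^{-1}X)^{-1},\tag{6}$$
*and $\|S\|=O(d/n)$.*

**Lemma 3.5.** *Under the same assumptions, w.h.p. every unit vector $v$ satisfies*
$$\frac1n\#\{i:(Gv)_i\le-d^{-1/8}\}\ \ge\ \Phi\Big(-\frac{|\langle\beta,v\rangle|+2d^{-1/8}}s\Big)-d^{-1/5}.\tag{7}$$

By Lemma 3.2, every index counted in (7) has $(\hat Gv)_i<0$. In part 1 we have $|\beta|=o(\sqrt{\log d})$, so the right side of (7) is at least $d^{-o(1)}$ for all $v$. In part 2 we have $|\beta|=o(1)$, so it is $\frac12-o(1)$.

For part 3, note that $\beta_0$ is isotropic and independent of $SX^\top\tilde\alpha$. By (5) and (6),
$$\frac{|\langle\beta,\beta_0\rangle|}{|\beta_0|}=O\big(d^{3/2}/n+\sqrt{d/n}\big)=o(1).$$
By Lemma 3.2, the unit vector $v$ along $W_0^\top a_0$ also has $\langle\beta,v\rangle=o(1)$. Apply (7) to this $v$. ∎

**Remark 1.** The NTK theorem of Zhang et al. (2022, Theorem 3.6) assumes $|a-a_0|\le m^{-1/2}$, a radius they take from a convergence lemma. Gradient descent leaves this ball in our examples. Indeed, Lemmas 3.2 and 3.4 give
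$$m|a-a_0|^2\ge4|\beta-\beta_0|^2-o(1)=(1+o(1))d.$$
Theorem 3.1 shows that no better perturbation estimate can close this gap. For networks trained by gradient descent, the conclusion itself fails at polynomial sample size.

### 3.2 Linear Separability up to a Sharp Threshold

**Theorem 3.6.** *Fix $\epsilon\in(0,1)$ and let the labels be balanced. After logistic or least-squares training, the noises are w.h.p. linearly separable if*
$$n\le(1-\epsilon)\,\frac{\gamma\theta}2\,\frac{d^2}{\log d}.$$

**Theorem 3.7.** *Fix $\epsilon\in(0,1)$, let the labels be even, and put*
$$n_*=\frac{(\lambda^2+\gamma)\theta}2\,\frac{d^2}{\log d}.$$
*After least-squares training, the noises are w.h.p. linearly separable if $n\le(1-\epsilon)n_*$, and w.h.p. not linearly separable if $n\ge(1+\epsilon)n_*$.*

For the usual targets $\lambda=1$, the constant is about $3.135$. Taking $\lambda$ small shows that the constant $\gamma\theta/2\approx0.261$ in Theorem 3.6 cannot be increased.

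Both theorems follow from one criterion. It requires a nearly isotropic component of $\beta$ that is essentially independent of the rest of the network. The criterion and the lemma after it are proved in Appendix B.

**Lemma 3.8.** *Let $n=O(d^2/\log d)$, and let $\mu>0$ be deterministic with $\mu^2/\log d\to\mu_0\in(0,\infty)$. Let $\omega$ be a vector of i.i.d. uniform signs or standard Gaussians, independent of a $\sigma$-field $\mathcal F$. Assume that $Z$ is independent of $(\mathcal F,\omega)$ and the other ingredients of the model, taken jointly. Suppose there are $\mathcal F$-measurable $\bar X,\Gamma,\alpha',\beta'$ and symmetric $H'$ such that:*

- *(H1) $x_i=\pm\bar x_i$, $\ \|d\,\Gamma\Gamma^\top-I\|=o(1)$, and $\beta=\mu\Gamma\omega+\beta'+o(\mu)$;*
- *(H2) $\|H'-H_0\|+\|H(\alpha-\alpha')\|+\|R(\alpha-\alpha')\|=o(\sqrt d)$;*
- *(H3) $|\alpha|+|\alpha'|=O(\sqrt n)$ and $|\mathbf 1^\top\alpha'|=o(\sqrt d)$.*

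*If $\theta\mu_0>2$, then w.h.p. some unit $v$ has $\min_i(Gv)_i\ge1$. If $\theta\mu_0<2$, $\beta'=0$ and $n=d^{2-o(1)}$, then w.h.p. every unit $v$ has $\min_i(Gv)_i\le-1$.*

**Lemma 3.9.** *Let $n=O(d^2/\log d)$. Then $\|K_e^{-1}-P/\gamma\|=o(1)$. Moreover, uniformly over $|w|=O(\sqrt{\log d})$, the vector $\delta=K_e^{-1}Xw$ satisfies*
$$|\delta|=O(\sqrt d),\qquad|\mathbf 1^\top\delta|=O(1),\qquad\|H(\delta)\|+\|R(\delta)\|=o(\sqrt d).$$

*Proof of Theorem 3.6.* Training depends on the initialization only through $z_0$. We extract a part of $\beta_0$ that is independent of $z_0$.

Condition on the data. Given $z_0$, the covariance of $\beta_0$ is the matrix $S$ defined in (6). By Lemmas 3.3 and 3.9,
$$\|S^{-1}\|\le(1-\epsilon+o(1))\frac{\theta d}{2\log d}.$$
Put $\mu^2=2\log d/((1-\epsilon/2)\theta)$, so that $\frac{\mu^2}dS^{-1}\preceq I$. Define $\xi$ by
$$\mu\xi=\tfrac{\mu^2}dS^{-1}\big(\beta_0-\mathbb E[\beta_0\mid z_0]\big)+\xi',\qquad\xi'\sim\mathcal N\big(0,\tfrac{\mu^2}dI-\tfrac{\mu^4}{d^2}S^{-1}\big),$$
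where $\xi'$ is fresh randomness. Computing covariances shows that $\xi\sim\mathcal N(0,I/d)$ and that $\xi$ is independent of $(z_0,\beta_0-\mu\xi)$. In particular, $\mathbb E[z_e\mid\xi]=-\mu X\xi$.

Since $\mathbb E[H_0z_{e,i}]=\frac1{2\pi}x_ix_i^\top$, Gaussian regression gives
$$\mathbb E[H_0\mid\beta_0,z_e,\xi']=\tfrac1{2\pi}X^\top\operatorname{diag}(K_e^{-1}z_e)X.$$
Hence
$$H'=H_0+\tfrac1{2\pi}X^\top\operatorname{diag}(K_e^{-1}X\mu\xi)X$$
is uncorrelated with $\xi$. By joint Gaussianity, $\xi$ is independent of $\mathcal F=\sigma(X,y,z_0,\beta_0-\mu\xi,H')$.

Take $\omega=\sqrt d\,\xi$, $\Gamma=I/\sqrt d$, $\bar X=X$, $\alpha'=\alpha$ and $\beta'=\beta-\mu\xi$. Then (H1) is immediate, (H2) follows from Lemma 3.9, and (H3) follows from Lemma A.1. Since $\theta\mu_0>2$, Lemmas 3.8 and 3.2 finish the proof. ∎

*Proof of Theorem 3.7.* By passing to subsequences, we may assume that $n\log d/d^2$ has a limit in $[0,\infty]$. Theorems 3.6 and 3.1 cover the limits $0$ and $\infty$. So let $n\asymp d^2/\log d$, and use the signs $\omega$ and the $\sigma$-field $\mathcal F=\mathcal F_e$ of Section 3.1.

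The vector $\psi=K_e^{-1/2}z_e$ is standard Gaussian and independent of $(\bar X,y)$. Put $\chi=\lambda y-\sqrt\gamma\,\psi$. Lemma 3.9 gives $K_e^{-1/2}=P/\sqrt\gamma+o(1)$. The vectors $y$ and $\psi$ have empirical mean $o(1)$, so
$$\tilde\alpha=\lambda K_e^{-1}y-K_e^{-1/2}\psi=\chi/\gamma+o(\sqrt n).$$
The error is $\mathcal F$-measurable, so (5) gives $X^\top\tilde\alpha=X^\top\chi/\gamma+o(\sqrt n)$. Lemmas 3.3 and 3.9 also give $S=\frac{\gamma d}n(I+o(1))$. Therefore (6) becomes
$$\beta=\mu\Gamma\omega+o(\mu),\qquad\mu^2=(\lambda^2+\gamma)\frac{d^2}n,\qquad\Gamma=\frac{\bar X^\top\operatorname{diag}(\chi)}{\sqrt{n(\lambda^2+\gamma)}}.$$

The weights $\chi_i^2=(\lambda-\sqrt\gamma\,y_i\psi_i)^2$ are i.i.d. and independent of $\bar X$. Conditionally on them, Bernstein's inequality and a net give
$$\Big\|\sum_i\chi_i^2(d\,\bar x_i\bar x_i^\top-I)\Big\|=O\big(\sqrt d\,\|\chi\|_4^2+d\|\chi\|_\infty^2\big)=o(n).$$
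With the law of large numbers for $\sum_i\chi_i^2$, this proves (H1) with $\beta'=0$.

Take $H'=H_0$ and $\alpha'=\tilde\alpha$. By (6), $\alpha-\alpha'=-K_e^{-1}X\beta$, so Lemmas 3.9 and A.1 give (H2) and (H3). Finally, $\theta\mu^2/\log d=2n_*/n$. Lemmas 3.8 and 3.2 give both conclusions. ∎

## 4 Discussion and Conclusion

Small weight movement does not preserve the linear separability of adversarial noises. Separability at initialization comes from the random linear part of the network, and lazy training can almost erase that part. The guarantee that survives for all balanced labels covers order $d^2/\log d$ samples, and this order is optimal.

The exact threshold is proved for the squared loss. For the logistic loss we obtain its order, at any fixed training time and within $n=O(d^2)$. We use the parametrization of Zhang et al., in which the readout dominates the tangent kernel at large width, and we have not optimized the width exponent. Our examples have labels uncorrelated with every linear function, so they do not conflict with experiments on data that have a strong linear component.

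## Appendix A. Some Proofs in Theorem 3.1

Besides standard concentration and net arguments (Vershynin, 2018), we use the following results.

**(F1)** (Bandeira et al., 2023, Lemma 2.1.) With probability at least $1-n^{-1}-2e^{-cn}$, we have $\|Q_2-(1-1/d)I\|\le C(1/d+\nu)$.

**(F2)** (Vapnik–Chervonenkis bounds.) For $n$ independent points in $\mathbb R^p$, the number of points in a half-space differs from its expectation by $O(\sqrt{np\log n})$, uniformly over half-spaces. For i.i.d. points, with probability at least $1-4(2n+1)^{p+1}e^{-n\pi_0/16}$, every half-space of probability at least $\pi_0$ contains at least $n\pi_0/2$ points (Anthony and Shawe-Taylor, 1993).

**(F3)** (Vershynin, 2018, Theorem 6.3.2.) For a fixed matrix $M$ and i.i.d. uniform signs $\omega$,
$$\mathbb P(|M\omega|>\|M\|_F+t)\le2e^{-ct^2/\|M\|^2}.$$

**(F4)** (Gordon's inequality; Thrampoulidis et al., 2014, Theorem II.1(i).) Let $Z,g,h$ have independent standard Gaussian entries. If $p,v$ range over compact sets and $\Psi$ is continuous, then
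$$\mathbb P\big(\min_p\max_v\{p^\top Zv+\Psi(p,v)\}<0\big)\le2\,\mathbb P\big(\min_p\max_v\{|v|g^\top p+|p|h^\top v+\Psi(p,v)\}\le0\big).$$

### A.1 Proof of Lemma 3.3

Part 1 is standard concentration. For unit $p,v$, the variable $\sqrt d\,p^\top Xv$ is $C$-subgaussian. Nets in $p$ and $v$, with a union bound over sets of $j$ rows, give the submatrix bound. By (F1), $\|Q_2-I\|\le C\nu$. Since $\langle x_i,v\rangle^2=\langle x_ix_i^\top-I/d,vv^\top\rangle+1/d$, we get
$$\|Xv\|_4^2\le\|Q_2\|^{1/2}+\sqrt n/d\le C\sqrt{1+\nu}.$$

Entrywise multiplication by the correlation matrix $Q$ does not increase operator norms. We have
$$Q^{\circ3}-I=Q\circ(Q_2-I)+Q/d,\qquad Q^{\circ(p+1)}-I=Q\circ(Q^{\circ p}-I).$$
Thus $\|Q^{\circ p}-I\|\le C\nu$ for all $p\ge3$. Part 3 follows by summing, since $\sum_pp\rho_p<\infty$.

The same bounds control the first and third terms of (2) for $\varphi=\rho$. Off the diagonal, $|\rho''(q_{ij})|\le Cq_{ij}^2$. So the quadratic form of the middle term at $(v_1,\dots,v_n)$ is at most, in absolute value,
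$$C\sum_{i\ne j}q_{ij}^2\langle\Pi_iv_i,x_j\rangle^2\le C\sqrt{1+\nu}\,\sum_i|v_i|^2\Big(\sum_{j\ne i}q_{ij}^4\Big)^{1/2}.$$
The last factor is at most $C\nu$, by the bound on the columns of $Q_2-I$. It is also at most $C\sqrt{1+\nu}$, by part 2. The middle term therefore has norm at most $C\nu$.

Finally, take $p=2k+4$. The diagonal blocks of $\Sigma_{q^p}$ are $p\Pi_i+x_ix_i^\top\succeq I$. In each block row, the norms of the other blocks sum to at most $Cn(\log d/d)^{k+1}=o(1)$. Hence $\Sigma_\rho\succeq\rho_p\Sigma_{q^p}\succeq cI$. Testing on $\operatorname{diag}(\alpha)X$ gives $K_\circ\succeq\rho(Q)\succeq cI$. ∎

### A.2 Proof of Lemma 3.2

Let $\Lambda$ denote bounds of the form $(d\log m)^C$, with $C$ independent of $C_0$. Let $w_j$ be the rows of $\sqrt d\,W$, and let $\hat u$ be $u$ evaluated at the network outputs. One step of gradient descent adds
$$\frac\tau m\sum_i\hat u_i\sigma(w_j^\top x_i)\ \text{ to }a_j,\qquad\frac{\tau d}m\,a_j\sum_i\hat u_i\sigma'(w_j^\top x_i)x_i\ \text{ to }w_j.\tag{8}$$
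At initialization, w.h.p. $|a_j|\le\Lambda m^{-1/2}$, $|w_j|\le\Lambda$ and $|w_j^\top x_i|\ge m^{-5/4}$ for all $i,j$.

Given the data and $W_0$, the pair $(\frac{\sqrt d}2W_0^\top a_0,\hat G_0)$ is centered Gaussian. Its covariance is an average of $m$ i.i.d. matrices whose mean is the covariance of $(\beta_0,G_0)$. By Chebyshev's inequality, the two covariances are w.h.p. within $\Lambda m^{-1/2}$. Generate both pairs from the same standard Gaussian vector. The inequality $\|A^{1/2}-B^{1/2}\|\le\|A-B\|^{1/2}$ shows that they are w.h.p. within $\Lambda m^{-1/4}$.

Along (3) the loss decreases, so $\sup_t|u(t)|\le\Lambda$. Suppose inductively that $|\hat u|\le\sup_t|u(t)|+1$ at all earlier steps. By (8), as long as the weights obey twice their initial bounds, each $a_j$ has moved by at most $\Lambda/m$ and each $w_j$ by at most $\Lambda m^{-3/2}$. So those bounds persist, and no activation changes.

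Let $\hat\alpha$ be the sum of $\tau\hat u$ over the earlier steps. Substituting (8) into $\hat G_i=\sum_ja_j\sigma'(w_j^\top x_i)w_j$ gives
$$\hat G=G_0+\Sigma_\kappa[\operatorname{diag}(\hat\alpha)X]+O(\Lambda m^{-1/4}).$$
By homogeneity, the outputs are $z_0+K\hat\alpha+O(\Lambda m^{-1/4})$. The piecewise linear interpolation of $\hat\alpha$ thus solves (3) with an error of at most $\Lambda(m^{-1/4}+\tau)$ in its derivative. Convexity gives $\langle z-z',u(z)-u(z')\rangle\le0$, and so
$$\tfrac{\mathrm d}{\mathrm dt}\|\hat\alpha-\alpha\|_K\le\Lambda(m^{-1/4}+\tau).$$
Since $K\succeq cI$ and $T\le d$, this closes the induction for large $C_0$. It also makes $\hat\alpha-\alpha$ smaller than any prescribed inverse power of $d$.

For least-squares training, $|\alpha(d)-\alpha(\infty)|\le d^Ce^{-cd}$. Finally, (8) gives $m|a-a_0|^2=\|\hat\alpha\|_K^2+O(\Lambda m^{-1/2})$. All the claims follow. ∎

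### A.3 Bounds along the Flow

**Lemma A.1.** *For balanced labels, $\|\alpha\|_K^2=O(n)$, and hence $|\alpha|=O(\sqrt n)$. If $n=O(d^2)$, then $|\mathbf 1^\top\alpha|=O(\sqrt{n/d})$. For logistic training with $n=O(d^2)$, also*
$$\|u(T)\|_K^2+\|\tilde u(T)\|_{K_e}^2+\sup_{t\le T}|\tilde z(t)|^2=O(n).$$

*Proof.* For least squares, the first claim follows from $K\succeq cI$ and $|z_0|^2=O(n)$. For logistic training, put $\mathcal L=\sum_i\ell(y_iz_i)$. Then $\mathcal L(0)=O(n)$ and $\dot{\mathcal L}=-\|u\|_K^2$, and $\|u\|_K$ is nonincreasing by convexity. Hence $\|\alpha(t)\|_K^2\le t\mathcal L(0)$ and $\|u(T)\|_K^2\le\mathcal L(0)/T$. The same reasoning applies to the even flow.

Write $z=c_d(\mathbf 1^\top\alpha)\mathbf 1+z'$. We claim that
$$|\mathbf 1^\top\alpha|=O(1+|z'|/\sqrt n).$$
For least squares this follows from $z=\lambda y$. For the logistic loss, sum $\ell(t)\ge-t$ over the class whose label is opposite in sign to $\mathbf 1^\top\alpha$.

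When $n=O(d^2)$, the vector $z'=z_0+\frac14XX^\top\alpha+K_\circ\alpha$ has norm $O(n/\sqrt d)$, which proves the second claim. For the even flow, the corresponding vector $z_e+K_\circ\tilde\alpha$ has norm $O(\sqrt n)$ uniformly in $t\le T$. This gives the bound on $\tilde z$. ∎

Logistic training reaches any prescribed loss level at a constant time. Indeed, convexity gives $\mathcal L(T)\le\mathcal L|_{\alpha^*}+\|\alpha^*\|_K^2/(2T)$ for $\alpha^*=K^{-1}(y\log T-z_0)$. The average loss is therefore $O((1+\log^2T)/T)$.

### A.4 Proof of Lemma 3.4

**Least squares.** Subtracting the two interpolation equations gives $X\beta+K_e\delta=0$. Together with $4\beta=4\beta_0+X^\top\tilde\alpha+X^\top\delta$, this proves (6).

We claim that $\|K_\circ^{1/2}X\|^2=O(n/d)$. For $n\le d^2$, this follows from Lemma 3.3. For $n>d^2$ and unit $v$, write $K_\circ^{1/2}Xv=M\omega$, where $M=K_\circ^{1/2}\operatorname{diag}(\bar Xv)$ is $\mathcal F_e$-measurable. We have $\|M\|_F^2\le Cn/d$ and $\|M\|^2\le Cn/d^2$. Apply (F3) with $t$ a large multiple of $\sqrt{n/d}$, and take a union bound over a net of $5^d$ vectors. This proves the claim.

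For unit $v$, put $\phi=PXv$. Then $|\phi-Xv|\le2$. So $|\phi|^2=(1+o(1))n/d$ and $\|\phi\|_{K_e}^2=\|\phi\|_{K_\circ}^2\le Cn/d$. By Cauchy–Schwarz,
$$v^\top X^\top K_e^{-1}Xv\ge\frac{\langle\phi,Xv\rangle^2}{\|\phi\|_{K_e}^2}\ge\frac{cn}d.$$
Thus $\|S\|=O(d/n)$. Since $|\tilde\alpha|=O(\sqrt n)$, (5) gives $|4\beta_0+X^\top\tilde\alpha|=O(\sqrt n)$. It follows that $|\beta|=O(d/\sqrt n)$ and $\|\delta\|_{K_e}^2\le\beta^\top S^{-1}\beta=O(d)$.

**Logistic loss.** Here all quantities depend on time. We work on an event, of probability arbitrarily close to one, on which the bounds in probability hold with fixed constants. Define
$$\Delta=z-\tilde z=X\beta+c_d(\mathbf 1^\top\delta)\mathbf 1+K_\circ\delta,\qquad\mathcal D=-\langle\Delta,u-\tilde u\rangle,\qquad b^2=\frac{|\beta|^2}d+c_d^2(\mathbf 1^\top\delta)^2.$$
Every summand of $\mathcal D$ is nonnegative, and $|u-\tilde u|^2\le\mathcal D$, because $0\le\ell''\le1$. We first show that at each time
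$$b\le C\|\delta\|_{K_e}/\sqrt n\qquad\text{or}\qquad\mathcal D\ge\frac{cnb^2}{1+b}.\tag{9}$$

The one-dimensional marginals of $\sqrt d\,x_i$ have bounded density and unit variance. So for every $(w,w')\in\mathbb R^d\times\mathbb R$, the inequality
$$|\langle x_i,w\rangle+w'|\ge c\,(|w|^2/d+w'^2)^{1/2}$$
has probability at least $2/3$. By (F2), it holds for at least $n/2$ indices, simultaneously for all $(w,w')$.

We also have $|K_\circ\delta|\le C\|\delta\|_{K_e}$ and $|\tilde z|^2\le Cn$. If the first alternative in (9) fails with a large constant, then at least $n/4$ indices satisfy $|\Delta_i|\ge cb$ and $|\tilde z_i|\le C$. Each contributes at least $c\min(b^2,b)$ to $\mathcal D$, since $\ell''$ is bounded below on compact sets. This proves (9).

Put $U=1+(\|\delta\|_{K_e}^2+4|\beta|^2)/d$ and $M_t=|X^\top\tilde u(t)|/\sqrt n$. By (5), $\mathbb EM_t^2\le1$. From $\dot\delta=u-\tilde u$ and $\dot\beta=\frac14X^\top u$ we obtain
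$$\dot U=\frac2d\big(-\mathcal D+\langle\beta,X^\top\tilde u\rangle\big)\le\frac2d\big(-\mathcal D+\sqrt{nd}\,b_1M_t\big),\qquad b_1:=\frac{|\beta|}{\sqrt d}\le\min(b,\sqrt U).$$
In the first case of (9), the right side is at most $C\sqrt U\,M_t$. In the second case, $\mathcal D\ge cnb_1^2/(1+b_1)$, and Young's inequality bounds the right side by $C(1+b_1)M_t^2$. In both cases $\dot U\le C\sqrt U(1+M_t^2)$. Integrating gives $U(T)=O(1)$, so $\|\delta\|_{K_e}^2=O(d)$.

At time $T$, Lemma A.1 and (5) give $|X^\top(u-\tilde u)|+|\mathbf 1^\top(u-\tilde u)|=O(\sqrt n)$. Expanding $\Delta$ in the definition of $\mathcal D$ yields
$$\mathcal D\le C\sqrt{nd}\,b+C\sqrt{d\,\mathcal D},\qquad\text{so}\qquad\mathcal D\le C(\sqrt{nd}\,b+d).$$
Since $n/d\to\infty$, either case of (9) now forces $b=O(\sqrt{d/n})$. Hence $|\beta|=O(d/\sqrt n)$. ∎

### A.5 Proof of Lemma 3.5

Substituting $\alpha=\tilde\alpha+\delta$ gives
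$$G=\mathbf 1\beta^\top+D\bar A+XH(\delta)+sZ+Y,\qquad Y=R(\delta)-s\operatorname{diag}(\langle x_i,Z_i\rangle)X,$$
where $\bar A$ is $\mathcal F_e$-measurable. We have $R(\delta)=\Sigma_\rho[\operatorname{diag}(\delta)X]-\frac1{4\pi}\operatorname{diag}(Q_2\delta)X$. The inequality $|Mw|^2\le\|M\|\,\|w\|_M^2$ for $M\succeq0$ therefore gives $\|R(\delta)\|_F^2\le C(1+\nu)\|\delta\|_{K_e}^2$. By Lemma 3.4,
$$\|Y\|^2=O\big((1+\nu)d+n\log d/d\big)=O(n/\sqrt d).$$
So for every unit $v$, only $O(nd^{-1/4})$ coordinates of $Yv$ exceed $d^{-1/8}$ in absolute value.

Given $\mathcal F_e$, the points $(\omega_i\bar A_i+sZ_i,\ \omega_i\bar x_i)\in\mathbb R^{2d}$ are independent. For unit $v$ and any $w$, their inner products with $(v,w)$ have the form $\omega_ic_i+sg_i$, with $c_i$ fixed and $g_i$ standard Gaussian. For $t\ge0$,
$$\mathbb P(\omega_ic_i+sg_i\le-t)=\tfrac12\mathbb P(|c_i+sg_i|\ge t)\ge\Phi(-t/s).$$
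By (F2), at least $n\Phi(-t/s)-O(\sqrt{nd\log d})$ of these inner products are at most $-t$, simultaneously for all $v,w,t$. Take $w=H(\delta)v$ and $t=|\langle\beta,v\rangle|+2d^{-1/8}$, and discard the large coordinates of $Yv$. Both error counts are $o(nd^{-1/5})$, which proves (7). ∎

## Appendix B. Some Proofs in Theorems 3.6 and 3.7

Throughout this appendix $n=O(d^2/\log d)$. Thus $\nu\to0$ and $s^2\to\gamma$.

### B.1 Proof of Lemma 3.9

Inverting $K_e=c_d\mathbf 1\mathbf 1^\top+\gamma I+o(1)$ gives the first claim. Since $|Xw|=O(\sqrt d)$ and $|PXw-Xw|\le2|w|$, we have $\delta=Xw/\gamma+o(\sqrt d)$. The identity $c_d(\mathbf 1^\top\delta)\mathbf 1=Xw-K_\circ\delta$ gives $|\mathbf 1^\top\delta|=O(\sqrt{d/n})$.

By Lemma 3.3, both $\delta$ and $L\delta$ are constant multiples of $Xw$ plus an error $e$ with $|e|=o(\sqrt d)$. The errors are harmless, because
$$\|\operatorname{diag}(e)X\|\le|e|,\qquad\|X^\top\operatorname{diag}(e)X\|\le|e|\sup_{|v|=1}\|Xv\|_4^2\le C|e|.$$
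For the main term, Hölder's inequality gives $\|\operatorname{diag}(Xw)X\|\le C|w|$. This proves the bound on $R(\delta)$.

By the submatrix bound, the $j$th largest squared coordinate of $Xv$ is at most $C(1/j+\log(en/j)/d)$ for unit $v$. Summing gives $\|Xv\|_3^3\le C(1+n/d^{3/2})$. Hence
$$\|X^\top\operatorname{diag}(Xw)X\|\le C|w|(1+n/d^{3/2})=O\big(\sqrt{d/\log d}\big),$$
which proves the bound on $H(\delta)$. ∎

### B.2 Proof of Lemma 3.8

**Step 1: negligible terms.** For $e\in\mathbb R^n$, define
$$\|e\|_*=\inf_{e=e'+e''}\Big(\frac{|e'|}{\sqrt d}+\frac{\|e''\|_\infty}{\sqrt{\log d}}\Big).$$
For a probability vector $p$, put $\Omega(p)=\sqrt d\,|p|+\sqrt{\log d}$. Then $|\langle p,e\rangle|\le\Omega(p)\|e\|_*$.

Suppose that for every $j$, every submatrix of $j$ rows of a matrix $Y$ has squared norm at most $M^2(d+j\log d)$. For unit $v$, consider the rows where $|(Yv)_i|>M\sqrt{\log d}$. They satisfy $\sum_i(|(Yv)_i|-M\sqrt{\log d})^2\le M^2d$, so $\|Yv\|_*\le2M$.

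This applies to $X$ with $M=C/\sqrt d$. It also applies to $E$ with $M=C\sqrt\nu$, by the net argument of A.1, since $E$ is Gaussian with covariance at most $C\nu I$. Thus, uniformly over unit $v$,
$$\|Xv\|_*\le C/\sqrt d,\qquad\|Ev\|_*+\|\operatorname{diag}(\zeta)Xv\|_*=o(1).\tag{10}$$

**Step 2: the best direction.** Put
$$\xi=\Gamma\omega,\qquad J=H'/\sqrt d,\qquad B=(J^2+\gamma I)^{-1},\qquad v_0=B\xi,\qquad w_0=Jv_0.$$
By (H2) and the classical limits for the Gaussian orthogonal ensemble, $\|J\|^2\to2/\pi$, and the spectrum of $J$ converges to the semicircle law of variance $\frac1{2\pi}$. Its Stieltjes transform at $\mathrm i\sqrt\gamma$ gives
$$\tfrac1d\operatorname{tr}B\to\pi\Big(\sqrt{1+\tfrac2{\pi\gamma}}-1\Big)=\theta.$$
Let $\theta_1$ be the limit of $\frac1d\operatorname{tr}B^2$. For bounded symmetric $\mathcal F$-measurable $M$, the form $\xi^\top M\xi$ has conditional mean $\frac1d\operatorname{tr}M+o(1)$ and conditional variance $O(1/d)$. Therefore
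$$\langle\xi,v_0\rangle=|w_0|^2+\gamma|v_0|^2\to\theta,\qquad|v_0|^2\to\theta_1.\tag{11}$$
We also have
$$\max_i\big||JBx_i|^2-(\theta-\gamma\theta_1)\big|=o(1).\tag{12}$$
With $H_0$ in place of $H'$, this is concentration on the sphere, because $H_0$ is independent of $X$. Hypothesis (H2) transfers it to $H'$.

By (H3) and Lemma 3.3, $\|H(\alpha')\|_F+\|R(\alpha')\|_F=o(d)$. Both $H(\alpha')$ and $R(\alpha')^\top R(\alpha')$ are $\mathcal F$-measurable, since they do not depend on the signs of the $x_i$. Markov's inequality and (H2) give
$$|H(\alpha)v|+|R(\alpha)v|=o(\sqrt d)\quad\text{whenever}\quad\mathbb E[vv^\top\mid\mathcal F]\preceq\tfrac CdI\ \text{ w.h.p.}\tag{13}$$

**Step 3: separability when $\theta\mu_0>2$.** Choose $\epsilon\in(0,1)$ with
$$(1-\epsilon)^2\theta^2\mu_0>2(\theta+\epsilon^2).$$
Write (4) as $G=A+sZ+\operatorname{diag}(\zeta)X$, so that $A$ is independent of $Z$. Let $g\in\mathbb R^n$ and $h\in\mathbb R^d$ be fresh standard Gaussian vectors. Put $v_1=v_0+\epsilon h/\sqrt d$, and let $v_2$ be the projection of $v_1$ onto the orthogonal complement of $\beta'$.

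Both vectors satisfy the condition in (13). In particular $|v_2-v_1|=o(1)$. Hence
$$\langle\beta,v_2\rangle=\mu(\theta+o(1)),\qquad\langle h,v_2\rangle=(\epsilon+o(1))\sqrt d,\qquad s|v_2|\to s_1:=\sqrt{\gamma(\theta_1+\epsilon^2)}.$$
By (H2), (10) and (13),
$$Av_2+s|v_2|g=\mu\theta\mathbf 1+\phi+e,\qquad\phi=XH'v_1+s_1g,\qquad\|e\|_*=o(1).$$

Up to sign, $\phi_i$ equals $\sqrt d\,\bar x_i^\top JB\Gamma\omega+\epsilon\bar x_i^\top Jh\pm s_1g_i$. Given $\mathcal F$, this variable is subgaussian. By (12), its variance proxy is at most $\theta+\epsilon^2(2/\pi+\gamma)+o(1)\le\theta+\epsilon^2$, uniformly in $i$. Therefore
$$\mathbb E\Big[\sum_i\big(|\phi_i|-(1-\epsilon)\mu\theta\big)_+^2\,\Big|\,\mathcal F\Big]\le Cn\exp\Big(-\frac{(1-\epsilon)^2\mu^2\theta^2}{2(\theta+\epsilon^2)}\Big)=o(d).$$
It follows that w.h.p., for every probability vector $p$,
$$p^\top Av_2+s|v_2|g^\top p+s|p|h^\top v_2\ \ge\ \epsilon\mu\theta+\epsilon\sqrt{\gamma d}\,|p|-o(1)\Omega(p)\ \ge\ 2c\,|v_2|\,\Omega(p).$$

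Apply (F4) conditionally on $A$, with $p$ in the simplex, $v$ in the unit ball, and $s\Psi(p,v)=p^\top Av-c\,\Omega(p)$. The test vector $v_2/|v_2|$ shows that the auxiliary min-max is w.h.p. positive. So w.h.p. $|(A+sZ)^\top p|\ge c\,\Omega(p)$ for all $p$.

By (10), $|G^\top p|\ge(c-o(1))\Omega(p)\ge1$. The convex hull of the rows of $G$ is thus at distance at least $1$ from the origin. The direction of its nearest point is the required unit vector.

**Step 4: non-separability when $\theta\mu_0<2$.** Put $H_1=H_0+H(\alpha)$, and for unit $v$ put $s_v^2=|H_1v|^2/d+s^2$. By (H2) and (13),
$$\xi=Jw_0+\gamma v_0=H_1w_0/\sqrt d+\gamma v_0+o(1).$$
Since $\beta'=0$, Cauchy–Schwarz and (11) give, uniformly over unit $v$,
$$\langle\beta,v\rangle\le\big(\sqrt{\theta\mu_0}+o(1)\big)\sqrt{\log d}\;s_v.\tag{14}$$

Fix $c_1\in(\theta\mu_0,2)$ and put $t=\sqrt{c_1\log d}$. The points $(\sqrt d\,x_i,Z_i)\in\mathbb R^{2d}$ are i.i.d. Realize $x_i$ as a normalized Gaussian vector. Then each fixed unit linear form of $(\sqrt d\,x_i,Z_i)$ is within $1$ of a standard Gaussian, except with probability $o(d^{-2})$. So it is at most $-t$ with probability at least $d^{-c_1/2-o(1)}$.

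By the second part of (F2), w.h.p. every unit linear form is at most $-t$ at $d^{2-c_1/2-o(1)}\gg d$ of the points. Apply this to the form $(H_1v/\sqrt d,\ sv)/s_v$. By (14), all these indices satisfy
$$\langle\beta,v\rangle+x_i^\top H_1v+s\langle Z_i,v\rangle\le-c\sqrt{\log d}.\tag{15}$$

It remains to show that the other terms of (4), applied to $v$, are $o(\sqrt{\log d})$ outside $O(d)$ indices. For $E$ and $\operatorname{diag}(\zeta)X$, this follows from (10). For the last term, write
$$R(\alpha)v=\rho'(Q)(\alpha\circ Xv)+(L\alpha)\circ Xv.$$
By (10), $Xv=e'+e''$ with $|e'|\le C$ and $\|e''\|_\infty\le C\sqrt{\log d/d}$. We bound three contributions.

- The contribution of $e''$ has squared norm $O(n\log d/d)=O(d)$.
- The vectors $\gamma\,\alpha\circ e'$ and $(L\alpha)\circ e'$ have $\ell_1$ norm $O(\sqrt n)=O(d)$.
- The off-diagonal entries of $\rho'(Q)$ are $O((\log d/d)^{3/2})$. Applied to $\alpha\circ e'$, they contribute $o(1)$ to each coordinate.

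Thus $|(R(\alpha)v)_i|\le3$ outside $O(d)$ indices, uniformly in $v$. Some index satisfying (15) avoids all the exceptional sets, and at that index $(Gv)_i\le-1$. ∎
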